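\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\stirling}{\genfrac\{\}{0pt}{}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On raw moments with a fractional number of trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$th raw moment of a sum of $n$ independent copies of a variable $X$ is a polynomial in $n$. We ask how large a real $n$ has to be for this polynomial to stay positive. For the binomial distribution $\text{B}(n,p)$ with fixed $0<p<1$ the largest real zero is $\beta_p k+O(1)$, where $\beta_p$ is determined by two branches of the Lambert function. Up to an additive constant the binomial family is the worst case: over all nonzero $X\ge 0$ with a finite $k$th moment, the supremum of the real zeros is $\beta^*k+O(1)$, where $\beta^*=\max_p\beta_p$ lies between $1/10$ and $1/9$.
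\end{abstract}

\section{Introduction}

Fill an urn with $n$ balls, each independently red with probability $p=1-q$, and let $R$ count the red ones. Then $k$ draws with replacement are all red with probability $\mathbb{E}(R^k)/n^k$, and sorting the draws by the number of distinct balls seen gives
\begin{equation} \label{urn}
\mathbb{E}(R^k)=\sum_{j=1}^{k}\stirling{k}{j}\,n(n-1)\cdots(n-j+1)\,p^{\,j}\,.
\end{equation}
Continuing the work of Ahle \cite{ahle}, Lepp\"al\"a \cite{leppala} locates the largest term of this sum and shows that $\mathbb{E}(R^k)=k^k(\Psi+o(1))^k$ when $n/k\to\beta>0$. The base $\Psi$ is an analytic function of $\beta$, built from the principal branch of the Lambert function. Both the sum and its asymptote thus make sense when $n$ is not an integer. Do they still agree? For $n<k-1$ the sum acquires an alternating tail, and even its sign is in doubt. At $p=1/2$ and $k=4$ it equals $n(n+1)(n^2+5n-2)/16$, so in the language of Sz\'ekely \cite{szekely}, a third of a fair coin has a negative fourth moment.

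The same question can be put to any variable $X\ge0$ with $\mathbb{E}(X^k)<\infty$. We always assume that $X$ is not almost surely zero. Write $M(t)=\mathbb{E}(e^{tX})$, read if necessary as a formal series up to degree $k$, and let $[t^k]$ extract a coefficient. The $k$th moment of a sum of $n$ independent copies of $X$ is the polynomial
\begin{equation} \label{poly}
m_k(n)=k!\,[t^k]M(t)^n=k!\sum_{j=1}^k\binom nj[t^k]\big(M(t)-1\big)^j\,,
\end{equation}
which is \eqref{urn} when $M(t)=q+pe^t$. It is visibly positive for $n>k-1$. For even $k=2d$ one can do better with the theorem of FitzGerald and Horn \cite{fitzgerald}, by which entrywise powers $n\ge d-1$ preserve positive semidefiniteness of $(d+1)\times(d+1)$ matrices with positive entries. Applying it to $M(t_i+t_j)$ and taking divided differences gives $m_k(n)\ge0$ for $n\ge k/2-1$. In the other direction, L\'opez and Temme \cite{lopez} find oscillating asymptotics for generalized Euler polynomials, which include \eqref{urn} at $p=1/2$, when a noninteger $n$ is fixed and $k\to\infty$.

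By Bernstein's theorem, the sign of \eqref{poly} is also the sign of $(-1)^k(f^n)^{(k)}$ for a completely monotone function $f$ on $(0,\infty)$: take $M(t)=f(s-t)/f(s)$. Noninteger powers do not preserve complete monotonicity, see for example \cite{baslingker}, and inequalities for their derivatives were studied by van Haeringen \cite{haeringen}. As far as we know, the size of the exponent needed for a large order $k$ has not been determined.

We find it here up to an additive constant. Theorem \ref{binomial} shows that a second branch of the Lambert function contributes to \eqref{urn}, with a factor $\sin\pi n$ that hides it at the integers, and that it takes over below a critical value of $\beta$. Theorem \ref{main}, our main result, shows that no nonnegative variable is essentially worse than the worst coin. The constant $C$ in it comes from a compactness argument, and we have no explicit value for it.

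Let $W_m$ be the branches of the Lambert function \cite{corless}. For $M(t)=q+pe^t$ and $\beta>0$ we put, using principal powers,
\[
\omega_m=W_m\Big(\frac{qe^{-1/\beta}}{\beta p}\Big)\,,\quad
\chi_m=\frac1\beta+\omega_m\,,\quad
\Psi_0=\frac{M(\chi_0)^\beta}{e\chi_0}\,,\quad
\Psi_1=\frac{(-M(\chi_1))^\beta}{e\chi_1}\,.
\]
Here $\Psi_0$ is the base found in \cite{leppala}, once the factor $p^\tau/e$ that appears in the proof there is restored to the statement.

\begin{theorem} \label{binomial}
Fix $0<p<1$ and let $m_k(n)$ be the polynomial \eqref{urn}. Uniformly for real $n$ with $\beta=n/k$ in a compact subset of $(0,\infty)$,
\begin{equation} \label{two}
\frac{m_k(n)}{k^k}=\frac{\Psi_0^k}{\sqrt{1+\omega_0}}
+4\sin(\pi n)\re\frac{\Psi_1^k}{\sqrt{-1-\omega_1}}
+O\Big(\frac{\Psi_0^k+|\Psi_1|^k}{k}\Big)
\end{equation}
for a suitable choice of the second square root. The equation $|\Psi_1|=\Psi_0$ has exactly one solution $\beta=\beta_p>0$, and the largest real zero of $m_k$ is $\beta_pk+O(1)$. For fixed $\beta>0$, the asymptote $m_k(n)=k^k(\Psi_0+o(1))^k$ holds along all real sequences $n=\beta k+o(k)$ if and only if $\beta>\beta_p$.
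\end{theorem}

\begin{theorem} \label{main}
The maximum $\beta^*=\max_{0<p<1}\beta_p$ exists, and $1/10<\beta^*<1/9$. There is an absolute constant $C$ such that for every $k\ge1$ and every nonzero $X\ge0$ with $\mathbb{E}(X^k)<\infty$,
\[
m_k(n)>0\quad\text{for all real}\quad n\ge\beta^*k+C\,.
\]
The supremum over all such $X$ of the real zeros of $m_k$ is $\beta^*k+O(1)$. Moreover, if $X$ is fixed and bounded and $n=\beta k+o(k)$ is real with $\beta>\beta^*$, then
\begin{equation} \label{general}
m_k(n)=k^k\Big(\min_{t>0}\frac{M(t)^\beta}{et}+o(1)\Big)^k.
\end{equation}
\end{theorem}

In particular $(-1)^k(f^n)^{(k)}\ge0$ for every completely monotone $f$ once $n\ge\beta^*k+C$, and the functions $1+ce^{-s}$ show that $\beta^*$ cannot be lowered. Numerically $\beta_{1/2}\approx0.095$ and $\beta^*\approx0.1012$, reached near $p=0.196$; these approximations are not used in the proofs.

\section{Proof of the two-term asymptote}

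Cancellation makes the largest term of \eqref{urn} useless for us, so we work with Cauchy's integral. Let $X\ge0$ be bounded and $\beta>0$, and put
\[
H(t)=\beta\log M(t)-\log t\,,\qquad \Phi(t)=e^{\re H(t)}=\frac{|M(t)|^\beta}{|t|}\,.
\]
A \emph{saddle} is a zero of $H'$, that is, a solution of
\begin{equation} \label{saddle}
\beta tM'(t)=M(t)
\end{equation}
with $M(t)\ne0$. There are no negative saddles. On the positive axis $tM'/M$ has a positive derivative and runs from $0$ to $\infty$. Hence there is exactly one positive saddle $\chi$, it is simple, and it minimizes $\Phi$ on $(0,\infty)$. Also
\begin{equation} \label{modulus}
|M(t)|\le M(\re t)<M(r)\quad\text{when}\quad\re t<r\,,
\end{equation}
so on the circle $|t|=\chi$ the function $\Phi$ has a strict maximum at $\chi$. If a simple saddle $t$ is followed as $\beta$ varies, then $H'(t)=0$ gives
\begin{equation} \label{envelope}
\frac{d}{d\beta}H(t)=\log M(t)\,.
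\end{equation}

Among the finitely many saddles with $|t|\le\chi$, call those with the largest value of $\Phi$ \emph{dominant}. A \emph{route} is a curve of steepest ascent of $\Phi$ that leads from a dominant saddle into the disc $|t|<\chi$. Selecting the contributing saddles by their ascent curves is a known device, see \cite{devries}; we prove the form we need.

\begin{lemma} \label{routes}
Fix a law on $[0,B]$ and a value $\beta_0>0$ for which all dominant saddles are simple. Then $\chi$ has one route if it is dominant, every other dominant saddle has two, and all routes end at the origin. Continue $\log M$ from $\log M(0)=0$ back along each route to its saddle $t$. With $\beta=n/k$,
\begin{equation} \label{expansion}
m_k(n)=k^k\sum_{\text{routes}}e^{k(H(t)-1)}\big(\kappa+O(1/k)\big)\,,\qquad \kappa^{-2}=t^2H''(t)\,,
\end{equation}
where $\kappa>0$ at $\chi$, and the two routes of any other saddle carry opposite values of $\kappa$. This holds uniformly for $\beta$ near $\beta_0$ and for laws on $[0,B]$ weakly near the given one, when $t$, $\log M(t)$ and $\kappa$ are followed continuously.
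\end{lemma}

\begin{proof}
Let $\Lambda$ be the value of $\Phi$ at the dominant saddles, and let $D$ be the part of the disc $|t|<\chi$ where $\Phi>\Lambda$, including the origin. It contains no saddle and no zero of $M$, and $\Phi\le\Lambda$ on the circle $|t|=\chi$. Therefore every ascent curve in $D$ runs into the origin, and the gradient flow deforms the level sets $\{\Phi=\lambda\}\cap D$, $\lambda>\Lambda$, into one another. For large $\lambda$ this level set is a small loop around the origin, so every one of them can serve as the contour in
\[
m_k(n)=\frac{k!}{2\pi i}\oint e^{kH(t)}\,\frac{dt}{t}\,.
\]

A simple saddle has two ascending sectors. For a dominant saddle in the open disc both lie in $D$, and for $\chi$ only the left one does. Letting $\lambda\downarrow\Lambda$ turns the contour into the boundary of $D$, which is analytic apart from one corner for each route. Push it slightly downhill between the corners. Then it crosses a saddle in the direction of steepest descent once for each route, and $\Phi<\Lambda$ on the rest of it. As $D$ stays on its left, it crosses $\chi$ upwards and crosses any other dominant saddle twice in opposite directions.

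Laplace's method and Stirling's formula now give \eqref{expansion}. Weak convergence of laws on $[0,B]$ implies locally uniform convergence of $M$. The same contour, adjusted near the simple saddles, therefore works for all nearby laws and $\beta$, with uniform error terms.
\end{proof}

For the rest of this section $M(t)=q+pe^t$. Equation \eqref{saddle} reads $(t-1/\beta)e^t=q/(\beta p)$, so the saddles are the points $\chi_m$, $m\in\mathbb{Z}$, and $\chi=\chi_0$. They are all simple, because $\chi_m^2H''(\chi_m)=1+\omega_m\neq0$. For a positive argument of the Lambert function, $\omega_{-m}=\overline{\omega_m}$ and $(2m-1)\pi<\im\omega_m<2m\pi$ when $m\ge1$ \cite{corless}. Furthermore $|\omega_1|e^{\re\omega_1}=\omega_0e^{\omega_0}$ forces $\re\chi_1<\chi_0$. Put
\[
\Delta=\log\frac{\Phi(\chi_1)}{\Phi(\chi_0)}=\log\frac{|\Psi_1|}{\Psi_0}\,.
\]

\begin{lemma} \label{coin}
The sequence $\Phi(\chi_m)$, $m\ge1$, is strictly decreasing. As a function of $\beta$, the quantity $\Delta$ has a negative derivative and exactly one zero $\beta_p$, which is less than $1$. If $\Delta\ge0$, then $|\chi_1|<\chi_0$.
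\end{lemma}

\begin{proof}
At a saddle $M(t)=\beta pte^t$, so
\begin{equation} \label{height}
\log\Phi(t)=\beta\log(\beta p)+G(t)\,,\qquad G(t)=\beta\re t-(1-\beta)\log|t|\,.
\end{equation}
Multiply the argument of $W_1$ by $e^{i\theta}$ and let $\theta$ grow from zero. The continued value $\omega$ stays in the upper half-plane, visits $\omega_1,\omega_2,\dots$ in turn, and satisfies $d\omega/d\theta=i\omega/(1+\omega)$. For $t=1/\beta+\omega$ we get
\[
\frac{dG}{d\theta}=\re\Big(\frac{\beta(1+\omega)}{t}\cdot\frac{i\omega}{1+\omega}\Big)=\re\Big(i\beta-\frac it\Big)=\im\frac1t<0\,,
\]
which is the first claim.

By \eqref{modulus} we have $|M(\chi_1)|<M(\chi_0)$. This gives the last claim, and by \eqref{envelope} also $d\Delta/d\beta<0$. At $\beta=1$ formula \eqref{height} gives $\Delta=\re\chi_1-\chi_0<0$. As $\beta\to0$, some solution of \eqref{saddle} tends to the simple zero $\log(q/p)+i\pi$ of $M$, and its imaginary part identifies it as $\chi_1$. By \eqref{height}, $\Phi(\chi_1)$ then has a positive limit, whereas $\Phi(\chi_0)\le\Phi(1/\beta)\le e\beta$. So $\Delta>0$ for small $\beta$.
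\end{proof}

It remains to see how the two routes from $\chi_1$ produce the sine.

\begin{proof}[Proof of Theorem \ref{binomial}]
By Lemma \ref{coin} the dominant saddles are $\chi_0$ when $\beta>\beta_p$, the pair $\chi_{\pm1}$ when $\beta<\beta_p$, and all three when $\beta=\beta_p$. The route from $\chi_0$ is a real segment, and it contributes the first term of \eqref{two}.

Let $\beta\le\beta_p$. On the lines $\im t\in\pi\mathbb{Z}$ the ratio $M'/M$ is real, so the vertical component of the gradient of $\log\Phi$ is $\im(1/t)$. Ascent curves thus never cross the real axis, and they cross the lines $\im t=\pi$ and $\im t=2\pi$ only downwards. Each route from $\chi_1$ consequently stays in the strip $0<\im t<2\pi$ and crosses its middle line exactly once. With their endpoints the two routes form a Jordan curve on which $\Phi\ge\Phi(\chi_1)$, and which encloses one of the descending sectors at $\chi_1$. By the minimum principle it encloses a zero of $M$, necessarily $\log(q/p)+i\pi$.

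One route therefore passes to the left of this zero, where $M>0$, and the other to its right, where $M<0$. In the strip, $\im M$ is positive below the middle line and negative above it. So the routes assign to $\log M(\chi_1)$ the values $\log(-M(\chi_1))\mp i\pi$, with the principal logarithm. Together they contribute
\[
\kappa\,\Psi_1^k\,(e^{i\pi n}-e^{-i\pi n})=2i\kappa\sin(\pi n)\,\Psi_1^k\,,\qquad (i\kappa)^{-2}=-1-\omega_1\,,
\]
and $\chi_{-1}$ contributes the complex conjugate. Near a value $\beta\neq\beta_p$, the main term of \eqref{two} that does not come from dominant saddles is absorbed in the error. This proves \eqref{two} near every $\beta>0$, with a continuous choice of the root, and hence on compact sets.

The asymptote for $\beta>\beta_p$ follows at once. On $[\beta_p,1]$ we have $\Delta\le-c(\beta-\beta_p)$ for some $c>0$, so $|\Psi_1/\Psi_0|^k\le e^{-c(n-\beta_pk)}$. Since $m_k(n)>0$ for $n\ge k$ in any case, all real zeros are at most $\beta_pk+O(1)$.

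Finally fix $\beta_0\le\beta_p$ and let $n=\beta_0k+s$, with $s\le0$ in a bounded interval. By \eqref{two} and \eqref{envelope}, the ratio of $m_k(n)/k^k$ to the first term of \eqref{two} is
\[
1+K e^{k\Delta(n/k)}\big(\sin(\pi n)\cos(\gamma s+\phi_k)+o(1)\big)\,,
\]
where $K>0$ is constant, $\phi_k$ is real, and $\gamma=\arg(-M(\chi_1))\in(0,\pi)$ is evaluated at $\beta_0$. Here $k\Delta(n/k)\ge c|s|$ for large $k$, with a constant $c>0$ independent of the interval. As $n$ runs through $\mathbb{Z}+1/2$, the product $\sin(\pi n)\cos(\gamma s+\phi_k)$ is the cosine of an arithmetic progression with difference $\pi-\gamma$. Modulo $2\pi$, either one or two of its steps make a nonzero move of length at most $2\pi/3$. So the product drops to $-1/2$ or below in every interval of a certain fixed length. Placing that interval where $Ke^{c|s|}>4$, we find for all large $k$ a point $n=\beta_0k+O(1)$ with $m_k(n)<0$. Thus the asymptote fails at $\beta_0$, and the choice $\beta_0=\beta_p$ gives a real zero above $\beta_pk-O(1)$.
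\end{proof}

\section{Proof of the universal threshold}

We first locate $\beta^*$. After that we show that the binomial saddles are extremal among bounded laws, and finally remove the boundedness by algebraic means.

\begin{lemma} \label{constant}
The maximum $\beta^*=\max_p\beta_p$ exists, and $1/10<\beta^*<1/9$.
\end{lemma}

\begin{proof}
By \eqref{height}, $\Delta=g(\beta\chi_1)-g(\beta\chi_0)$ with $g(z)=\re z-(1-\beta)\log|z|$. The condition $\omega_1e^{\omega_1}>0$ means that $\omega_1=(\pi+\alpha)(i-\cot\alpha)$ with $0<\alpha<\pi$, and for a given $\beta$ every such $\alpha$ arises from some $p$. Write $\beta\chi_1=1+\beta\omega_1=a+ib$.

Take $\beta=1/10$ and $\alpha=0.4$. Then $a>0.162$ and $a^2+b^2<0.152$, so $g(a+ib)>1.009$. On the other hand $\omega_0<|\omega_1|e^{\re\omega_1}<0.01$, so $g(\beta\chi_0)<1.001$. Hence $\beta_p>1/10$ for this $p$.

Take $\beta=1/9$ and any $p$. The function $g$ increases on $[1,\infty)$, so $g(\beta\chi_0)>1$. If $a\ge1$, then $g(a+ib)<g(a)<g(\beta\chi_0)$. If $a<1$, it suffices to show $g(a+ib)\le1$, which says that
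\[
e^{9(a-1)/4}-a^2\le b^2\,.
\]
For $a\le0$ this follows from $b>\pi/9$. For $0<a<1$ we have $\tan\alpha=b/(1-a)>\pi/9$, so $\alpha>0.33$ and $b^2>0.148$. By convexity the exponential is at most $0.106+0.39a$ on $[0,0.4]$ and at most $1.234a-0.234$ on $[0.4,1]$, which makes the left side less than $0.147$. Hence $\beta_p<1/9$.

By the implicit function theorem $\beta_p$ is continuous in $p$. To see that its maximum is attained, it is enough by Lemma \ref{coin} to check that $|\chi_1|>\chi_0$ at $\beta=1/10$ when $p$ is close to $0$ or $1$. As $p\to1$ we have $\omega_0\to0$ and $|\omega_1|\to\infty$. As $p\to0$ we have $\omega_0\to\infty$ and eventually $0<\re\omega_1<\omega_0$. Then $d=\omega_0-\re\omega_1=\log(|\omega_1|/\omega_0)=O(\omega_0^{-2})$, and $|\chi_1|^2\ge(\chi_0-d)^2+\pi^2>\chi_0^2$.
\end{proof}

The next lemma explains why coins are the worst case. We vary the law so as to raise a nonreal saddle as high as possible. The optimal law has to sit where a damped cosine attains its maximum, and that leaves room for only two atoms.

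\begin{lemma} \label{extremal}
Let $X\ge0$ be bounded and $\beta\ge\beta^*$. Suppose that a saddle $t$ satisfies $|t|<\chi$ and $\Phi(t)\ge\Phi(\chi)$. Then $\beta=\beta^*$, $\Phi(t)=\Phi(\chi)$, and $X$ is a multiple of a Bernoulli variable with $0<p<1$.
\end{lemma}

\begin{proof}
Scale $X$ so that $\chi=1$, and let its values lie in $[0,B]$. Consider all pairs $(\nu,t)$ in which $\nu$ is a law on $[0,B]$, $|t|\le1$, and \eqref{saddle} holds for the moment generating function of $\nu$. They form a compact set on which $t\neq0$, so $\Phi(t)/\Phi(1)$ attains a maximum $Q$ on it, and $Q\ge1$ by assumption.

If $Q=1$, take the given pair as the maximizer, and otherwise take any maximizer. In both cases $|t|<1$ and $t$ is not real. Indeed, $\Phi(t)\le\Phi(1)$ holds whenever $|t|=1$ and whenever $t$ is the positive saddle. From now on $M$ refers to the maximizing law $\nu$.

Fix $x\in[0,B]$ and replace $\nu$ by $\nu+\varepsilon\delta_x$ with a small $\varepsilon>0$. Normalizing this measure affects neither \eqref{saddle} nor our ratio, so we omit it. Near $t$ the function $H(s)$ becomes
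\[
H(s)+\varepsilon\beta\,\frac{e^{sx}}{M(s)}+O(\varepsilon^2)\,.
\]
If $H'$ vanishes to order $r$ at $t$, Rouch\'e's theorem gives a new saddle $t_\varepsilon=t+O(\varepsilon^{1/r})$, still inside the unit disc, and $H(t_\varepsilon)-H(t)=O(\varepsilon^{1+1/r})$. The logarithm of our ratio therefore changes by
\[
\varepsilon\beta\Big(\re\frac{e^{tx}}{M(t)}-\frac{e^x}{M(1)}\Big)+o(\varepsilon)\,.
\]
By maximality,
\[
u(x)=\re\Big(\frac{M(1)}{M(t)}\,e^{(t-1)x}\Big)\le1\quad\text{for all}\quad x\in[0,B]\,.
\]
But $\int(1-u(x))e^x\,d\nu(x)=M(1)-M(1)=0$, so $u=1$ on the support of $\nu$.

As $\re t<1$ and $\im t\ne0$, the function $u$ is a cosine times a strictly decreasing exponential. After a local maximum it never returns to the same height. If the support contained two points $0<x_1<x_2$, then $x_1$ would be a local maximum and $u(x_2)=u(x_1)$, which is impossible. So $\nu$ lives on $0$ and one positive point. Both carry mass, since a constant variable has no nonreal saddle.

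Thus $\nu$ is a scaled Bernoulli law with some parameter $p$. Its positive saddle has height at most $\Phi(1)$, so Lemma \ref{coin} gives $\Delta\ge\log Q\ge0$. Since $\beta\ge\beta^*\ge\beta_p$, this forces $\beta=\beta^*=\beta_p$ and $Q=1$. The maximizer was then the given pair.
\end{proof}

\begin{lemma} \label{compact}
For all $B,\delta>0$ there is a constant $C$ such that $m_k(n)>0$ whenever $0\le X\le B$, $\mathbb{E}(X)\ge\delta$ and $n\ge\beta^*k+C$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such laws and of pairs $(n,k)$ with $m_k(n)\le0$ and $n-\beta^*k\to\infty$. By \eqref{poly} we have $n<k$, so $k\to\infty$. Along a subsequence $n/k\to\beta_0\in[\beta^*,1]$, and the laws converge weakly to a law with positive mean.

By Lemma \ref{extremal}, $\chi$ is dominant for the limit law at $\beta_0$. Other dominant saddles can exist only if $\beta_0=\beta^*$ and the limit is a scaled Bernoulli law, and then they are simple. So Lemma \ref{routes} applies along our sequence, and $\chi$ contributes a positive term to \eqref{expansion}.

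Follow any other dominant saddle $t$ to nearby laws and $\beta$, where still $|t|<\chi$. For each of these laws, $\log(\Phi(t)/\Phi(\chi))\le0$ at $\beta=\beta^*$ by Lemma \ref{extremal}. By \eqref{modulus} and \eqref{envelope}, its derivative in $\beta$ is at most some $-c<0$ throughout a neighbourhood of the limit. The contribution of $t$ is therefore $O(e^{-c(n-\beta^*k)})=o(1)$ times that of $\chi$. Hence eventually $m_k(n)>0$, a contradiction.
\end{proof}

The laws that escape Lemma \ref{compact} are those with rare large values. Gaussian quadrature reduces them to finitely many atoms, and the rare large atoms can then be split off as a harmless factor of $M$.

\begin{proof}[Proof of Theorem \ref{main}]
The claims about $\beta^*$ are Lemma \ref{constant}. If $X$ is bounded and $\beta>\beta^*$, then $\chi$ is the only dominant saddle by Lemma \ref{extremal}, and Lemma \ref{routes} gives \eqref{general}. Theorem \ref{binomial} at a maximizing $p$ supplies a zero at $\beta^*k+O(1)$. Only the uniform positivity is left.

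Fix the constants
\[
N=20\,,\qquad A=3(N+1)\,,\qquad c=A^{-N^2}\,,\qquad\delta=(c^2/2)^N\,,
\]
so that $\beta^*>2/N$. Let $C\ge2N$ be given by Lemma \ref{compact} for $B=A^N$ and this $\delta$. Call a formal series $F$ with $F(0)=1$ \emph{good} if $[t^k]F^n>0$ for all $k\ge0$ and all real $n\ge\beta^*k+C$. Products of good series are good, and goodness is not affected by a positive rescaling of $t$. We need two more facts.

\smallskip
\emph{(a) If $F$ is good, and $E$ has nonnegative coefficients and is divisible by $t^N$, then $F+E$ is good.} Indeed,
\[
[t^k](F+E)^n=\sum_{j\ge0}\ \sum_{Nj\le i\le k}\binom nj\,[t^i]E^j\;[t^{k-i}]F^{\,n-j}\,.
\]
In each term $j\le\beta^*i$, so $n-j\ge\beta^*(k-i)+C$. All terms are thus nonnegative, and the one with $i=j=0$ is positive.

\smallskip
\emph{(b) If $P=\sum_{j=1}^Nh_jt^j$ with $c\le h_j\le1/c$, and $0<\varepsilon\le\delta$, then $1+\varepsilon P$ is good.} For $k\ge1$ write
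\[
[t^k](1+\varepsilon P)^n=\sum_{j=1}^k\binom nj\varepsilon^j\,[t^k]P^j\,.
\]
The index $j=\lceil k/N\rceil$ is at most $n$, so its binomial coefficient is at least one and its term is at least $\varepsilon^{k/N+1}c^k$. A negative term has $j>n+1$, and then $|\binom nj|\le1$. Since $k$ has $2^{k-1}$ compositions and $n\ge2k/N$, the negative terms have total size at most
\[
\varepsilon^{n+1}2^{k-1}c^{-k}\le\tfrac12\,\varepsilon^{k/N+1}\big(2\varepsilon^{1/N}/c\big)^k\le\tfrac12\,\varepsilon^{k/N+1}c^k\,,
\]
which proves (b).

\smallskip
We now show, by induction on the number of atoms, that $M$ is good whenever $X$ takes at most $N$ values. Let $x$ be the largest positive atom for which $(x/A,x)$ contains no atom, and rescale so that $x=1$. All atoms then lie in $[0,1/A]\cup[1,A^N]$. Put $\varepsilon=\mathbb{P}(X\ge1)$. If $\varepsilon\ge\delta$, as happens for a single atom, then $M$ is good by Lemma \ref{compact}.

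If $\varepsilon<\delta$, write $M=(1-\varepsilon)M_0+\varepsilon M_1$, where $M_0=\sum a_jt^j/j!$ and $M_1=\sum b_jt^j/j!$ belong to the conditional laws on the two intervals. Then $0\le a_j\le A^{-j}$, while $b_j$ is nondecreasing and $1\le b_j\le A^{Nj}$. Let $1+P=\sum_{j=0}^Nf_jt^j/j!$ be the Taylor polynomial of $M_1/M_0$. We have
\begin{equation} \label{split}
M=M_0\,(1+\varepsilon P)+\varepsilon E\,,\qquad E=M_1-M_0\,(1+P)\,,
\end{equation}
and $E$ is divisible by $t^{N+1}$. For $j\ge1$ put
\[
r_j=\sum_{i=0}^{\min\{j-1,N\}}\binom ji a_{j-i}f_i\,.
\]
The difference $b_j-r_j$ equals $f_j$ when $j\le N$, and $j!\,[t^j]E$ when $j>N$. If $0\le f_i\le b_i$ for all $i$ in the sum, then $\binom ji\le(i+1)^{j-i}$ gives
\[
0\le r_j\le b_j\sum_{l\ge1}\Big(\frac{N+1}{A}\Big)^l=\frac{b_j}2\,.
\]
Starting from $f_0=1$, we conclude that $b_j/2\le f_j\le b_j$ for $j\le N$ and that $E$ has nonnegative coefficients. In particular $c\le f_j/j!\le1/c$, so $1+\varepsilon P$ is good by (b). The series $M_0$ is either $1$ or good by the induction hypothesis. By \eqref{split} and (a), $M$ is good.

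Finally let the support of $X$ have more than $N$ points, and let $n\ge\beta^*k+C$. If $k\le2N$, then $n\ge k$ and $m_k(n)>0$ by \eqref{poly}. Otherwise Gaussian quadrature \cite{szego} provides a variable $Y$ with $N$ positive values $y_1,\dots,y_N$ that has the same moments as $X$ up to order $2N-1$. For $j\ge2N$, the polynomial of degree less than $2N$ that matches $x^j$ and its derivative at the $y_i$ lies below $x^j$ on $[0,\infty)$. This is because the interpolation error is $\binom{j}{2N}\xi^{j-2N}\prod_i(x-y_i)^2$ for some $\xi\ge0$. Taking expectations gives $\mathbb{E}(X^j)\ge\mathbb{E}(Y^j)$. Up to degree $k$, the series $M$ is therefore the good series $\mathbb{E}(e^{tY})$ plus a polynomial that has nonnegative coefficients and is divisible by $t^{2N}$. By (a), $m_k(n)>0$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ahle}
{\sc T.~D. Ahle}, {\em Sharp and simple bounds for the raw moments of the binomial and Poisson distributions}, Statistics \& Probability Letters, 182 (2022), p.~109306.

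\bibitem{baslingker}
{\sc J.~Baslingker and B.~Dan}, {\em Partial divisibility of random sets and powers of completely monotone functions}, arXiv preprint arXiv:2312.02766, (2023).

\bibitem{corless}
{\sc R.~M. Corless, G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey, and D.~E. Knuth}, {\em On the Lambert $W$ function}, Advances in Computational Mathematics, 5 (1996), pp.~329--359.

\bibitem{devries}
{\sc T.~DeVries, J.~van~der Hoeven, and R.~Pemantle}, {\em Automatic asymptotics for coefficients of smooth, bivariate rational functions}, Online Journal of Analytic Combinatorics, 6 (2011).

\bibitem{fitzgerald}
{\sc C.~H. FitzGerald and R.~A. Horn}, {\em On fractional Hadamard powers of positive definite matrices}, Journal of Mathematical Analysis and Applications, 61 (1977), pp.~633--642.

\bibitem{leppala}
{\sc K.~Lepp\"al\"a}, {\em On raw moments of the binomial distribution}, arXiv preprint arXiv:2504.05766, (2025).

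\bibitem{lopez}
{\sc J.~L. L\'opez and N.~M. Temme}, {\em Large degree asymptotics of generalized Bernoulli and Euler polynomials}, arXiv preprint arXiv:0909.3184, (2009).

\bibitem{szego}
{\sc G.~Szeg\H{o}}, {\em Orthogonal polynomials}, 4th~ed., American Mathematical Society, 1975.

\bibitem{szekely}
{\sc G.~J. Sz\'ekely}, {\em Half of a coin: negative probabilities}, Wilmott Magazine, (2005), pp.~66--68.

\bibitem{haeringen}
{\sc H.~van Haeringen}, {\em Inequalities for real powers of completely monotonic functions}, Journal of Mathematical Analysis and Applications, 210 (1997), pp.~102--113.

\end{thebibliography}

\end{document}
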